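\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Optimal Risk of Learning Privately from Multiparty Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $M$ parties each hold a classifier trained on sensitive data, their votes on $N$ unlabeled samples can be used to train one global linear classifier. How much accuracy must be lost if that classifier is to be $\epsilon$-differentially private for every party? Hamm, Cao and Belkin bounded the cost of privacy by $O(d^2(c+\lambda)\log^2(d/\delta)/(\lambda M\epsilon)^2)$, where $d$ is the dimension, $c$ the smoothness of the loss, $\lambda$ the regularization coefficient and $\delta$ the failure probability. We show that the best possible error term in their theorem is, up to a universal constant,
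\[
\frac1\lambda\min\left\{1,\ \frac{\log(1/\delta)}{N}+\frac{\min\{d,\,c/\lambda,\,M\epsilon\}+\log^2(1/\delta)}{M^2\epsilon^2}\right\}.
\]
In particular, the dimension can be removed while keeping both pure differential privacy and the $M^{-2}\epsilon^{-2}$ rate. Our algorithm solves logarithmically many weighted risk minimizations in a random subspace, with noise shaped by the spectrum of the unlabeled data. The matching lower bound applies to all private algorithms. A variant also protects the unlabeled data.
\end{abstract}

\section{Introduction}

Suppose that a large number of hospitals or mobile devices want a common classifier, and that none of them will hand over its records. Each can train a classifier of its own, of whatever type it likes, and send it to a trusted entity. The entity must then publish a model that is accurate and reveals little about the entire dataset of any one party.

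\citet{HCB16} gave a method for this task. They label auxiliary samples with the fraction of positive votes, minimize a regularized weighted risk, and perturb the minimizer. Their main result (Theorem~4 of that paper) states that, with probability at least $1-\delta$, the released classifier $w_p\in\mathbb R^d$ satisfies
\begin{equation}\label{eq:old}
R(w_p)\le R(w_0)+\frac\lambda2\|w_0\|^2+\frac{16(32+\log(2/\delta))}{\lambda N}
+\frac{4d^2(c+\lambda)\log^2(2d/\delta)}{\lambda^2M^2\epsilon^2}
\end{equation}
for any reference hypothesis $w_0$. The last term is small only when the parties far outnumber the features. General methods for pure private convex optimization also pay a factor $d^2$, and the familiar way of avoiding the dimension, Gaussian noise, gives only approximate privacy. This leaves open what the correct error term is.

In this paper we determine it. Throughout, $0<\delta\le1/64$, and
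\begin{equation}\label{eq:rate}
L=\log\frac1\delta,\qquad d_*=\min\Big\{d,\ \frac c\lambda,\ M\epsilon\Big\},\qquad
\mathcal E=\frac1\lambda\min\Big\{1,\ \frac LN+\frac{d_*+L^2}{M^2\epsilon^2}\Big\}.
\end{equation}
Our main result is in Theorems~\ref{thm:upper} and~\ref{thm:lower}. Under the assumptions of \eqref{eq:old}, a different $\epsilon$-differentially private algorithm replaces its last two terms by $O(\mathcal E)$, and for $\epsilon\le1$ no private algorithm does better by more than a constant factor. The privacy term of \eqref{eq:old} thus becomes at most
\[
O\Big(\frac{c+\lambda\log^2(1/\delta)}{\lambda^2M^2\epsilon^2}\Big)\qquad\text{in every dimension.}
\]

The method has two ingredients. First, a party can change all $N$ soft labels, but it can move the gradient of the risk only inside an ellipsoid determined by the auxiliary data, and this ellipsoid has few long axes. We pin the solution down along the long axes first, which lowers the sensitivity of everything that remains. This reduces $d^2$ to $\min\{d,M\epsilon\}$. No analysis that bounds the \emph{regularized} risk of $w_p$, as the proof of \eqref{eq:old} does, can go further. The second ingredient is therefore a random projection, whose output may have a large norm but predicts well.

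In summary, the new guarantee has these properties:
1) it is optimal simultaneously in $d,c,\lambda,M,N,\epsilon$ and $\delta$, with no logarithmic gap;
2) it keeps pure privacy for whole parties, arbitrary local classifiers and a linear global classifier;
3) it needs only $O(\log(M\epsilon))$ strongly convex minimizations.

Sec.~\ref{sec:prelim} recalls the privacy tools, and Sec.~\ref{sec:ensemble} describes the model and the sensitivity ellipsoid. Sec.~\ref{sec:main} presents the algorithms and their bounds. Sec.~\ref{sec:related} discusses earlier work, Sec.~\ref{sec:compare} compares rates, and Sec.~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Preliminary}\label{sec:prelim}

\subsection{Differential privacy}

An algorithm $\mathcal A$ is $\epsilon$-differentially private if $P(\mathcal A(\mathcal D)\in\mathcal S)\le e^\epsilon P(\mathcal A(\mathcal D')\in\mathcal S)$ for all neighboring inputs $\mathcal D,\mathcal D'$ and measurable sets $\mathcal S$ \citep{DMNS06}. Here neighbors differ in all the data of one party, so that one local classifier is replaced by an arbitrary other. As in \eqref{eq:old}, the auxiliary samples are not protected, except in Sec.~\ref{sec:ext}.

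We use three standard properties \citep{DR14}. Post-processing preserves privacy. The privacy parameters of adaptively composed algorithms add. Replacing $j$ parties changes probabilities by a factor of at most $e^{j\epsilon}$.

\subsection{Output perturbation in an ellipsoidal norm}

For $A\succeq0$ write $\|v\|_A=\sqrt{v^TAv}$. An unmarked norm is the Euclidean or operator norm. Suppose $A\succ0$ and a statistic in $\mathbb R^k$ changes by at most $\Delta$ in $\|\cdot\|_A$ between neighbors. By the triangle inequality, adding noise $\eta$ with density
\begin{equation}\label{eq:noise}
\propto\exp(-\|\eta\|_A/\theta),\qquad\theta=\Delta/\epsilon,
\end{equation}
is $\epsilon$-differentially private \citep{HT10,CMS11}. Polar coordinates show that $\|\eta\|_A/\theta$ has the Gamma distribution $\Gamma(k,1)$.

Our assumptions on the global classifier are those of \citet{HCB16}:
\begin{itemize}\setlength{\itemsep}{0pt}
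\item The loss of $w$ on $(x,y)$ is $l(yw^Tx)$, with $l$ convex and differentiable.
\item $|l'|\le1$, and $l'$ is $c$-Lipschitz for some $c>0$.
\item The features lie in the unit ball $\mathcal X$ of $\mathbb R^d$.
\end{itemize}
Like them, we assume exact minimization and exact sampling. The letters $C$ and $c_0$ denote positive universal constants whose values may change between occurrences.

\section{Geometry of the ensemble's knowledge}\label{sec:ensemble}

\subsection{Local classifiers and the weighted risk}

The local classifiers $h_1,\dots,h_M:\mathcal X\to\{-1,1\}$ are fixed black boxes. The auxiliary samples $x_1,\dots,x_N$ are i.i.d.\ from an unknown distribution $P(x)$. Let $\alpha(x)=\frac1M\sum_jI[h_j(x)=1]$ and $\alpha_i=\alpha(x_i)$. For $a\in[0,1]$ put $l^a(t)=a\,l(t)+(1-a)\,l(-t)$. The expected and empirical weighted risks are
\[
R(w)=E_x\big[l^{\alpha(x)}(w^Tx)\big],\qquad R_S(w)=\frac1N\sum_{i=1}^Nl^{\alpha_i}(w^Tx_i),
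\]
and $R^\lambda(w)=R(w)+\frac\lambda2\|w\|^2$. The empirical risk is an average over parties:
\begin{equation}\label{eq:party}
R_S=\frac1M\sum_{j=1}^MR_j,\qquad R_j(w)=\frac1N\sum_{i=1}^Nl\big(h_j(x_i)w^Tx_i\big).
\end{equation}

\subsection{Sensitivity to one party}

Call a function $f$ \emph{$\Sigma$-Lipschitz} if $|f(u)-f(v)|\le\|u-v\|_\Sigma$ for all $u,v$. Let $\Sigma_S=\frac1N\sum_ix_ix_i^T$. Whatever the classifier $h_j$ is, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lip}
|R_j(u)-R_j(v)|\le\frac1N\sum_i|(u-v)^Tx_i|\le\|u-v\|_{\Sigma_S}.
\end{equation}
So $R_j$ is $\Sigma_S$-Lipschitz, and $\tr\Sigma_S\le1$. The usual Lipschitz bound replaces $\Sigma_S$ by the identity, whose trace is $d$. The following lemma shows how a regularizer can exploit the difference.

\begin{lemma}\label{lem:sens}
Let $f$ and $\tilde f$ be averages of $M$ convex $\Sigma$-Lipschitz functions that differ in one summand. Let $q$ be a quadratic with Hessian $A\succ0$, where $\Sigma\preceq aA$. Then the minimizers $v$ of $f+q$ and $\tilde v$ of $\tilde f+q$ satisfy $\|v-\tilde v\|_A\le2\sqrt a/M$.
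\end{lemma}
\begin{proof}
Strong convexity gives $(f+q)(\tilde v)\ge(f+q)(v)+\frac12\|v-\tilde v\|_A^2$, and likewise with the roles exchanged. Adding the two inequalities,
\[
\|v-\tilde v\|_A^2\le(f-\tilde f)(\tilde v)-(f-\tilde f)(v)\le\frac2M\|v-\tilde v\|_\Sigma\le\frac{2\sqrt a}M\|v-\tilde v\|_A.\qedhere
\]
\end{proof}

\section{Finding an optimal private classifier}\label{sec:main}

We first minimize the regularized empirical risk as accurately as privacy allows. We then explain why that is not enough, and run the same procedure in a random subspace.

\subsection{First attempt: localization along the spectrum}

By Lemma~\ref{lem:sens}, the sensitivity of the whole minimizer falls if we strengthen the regularizer along the leading eigenvectors of $\Sigma$ alone. The added penalty causes little bias when it is centered near the current minimizer. To center it privately we need to release only the leading coordinates.

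Algorithm~\ref{alg:loc} repeats this step. Round $t$ releases fewer than $2^{t+1}$ coordinates, and its squared sensitivity is proportional to $2^{-t}$. The loss in a round is proportional to the squared number of coordinates times the squared sensitivity. In dimension $D$ this product is $O(\min\{2^t,D^22^{-t}\})$, which sums to $O(D)$.

\begin{algorithm}[tb]\caption{Spectral Localization}\label{alg:loc}
Input: convex $\Sigma$-Lipschitz $f_1,\dots,f_M$ on $\mathbb R^D$; public $\Sigma\succeq0$; $\mu>0$; $\epsilon\ge1/M$\\
Output: $\hat v$
\begin{algorithmic}
\STATE Use an orthonormal basis in which $\Sigma=\diag(\sigma_i)$. Let $\tau=\tr\Sigma$; if $\tau=0$, output $0$ and stop
\STATE Set $f=\frac1M\sum_jf_j$, \ $r=\min\{D,M\epsilon\}$, \ $T=\lceil\log_2(M^2\epsilon^2/r)\rceil$, \ $q_0(v)=\frac\mu2\|v\|^2$
\STATE For $t\ge0$ set $s_t=2^{-t}\tau$ and $A_t=\mu\diag(\max\{1,\sigma_i/s_t\})$
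\FOR{$t=0,\dots,T-1$}
\STATE Set $\omega_t=\max\{2^{-t},\min\{2^t/r,\,r/2^t\}\}^{1/3}$, \ $\epsilon_t=\epsilon\omega_t/15$, \ $\theta_t=2\sqrt{s_t/\mu}\,/(M\epsilon_t)$
\STATE Find the minimizer $v_t$ of $f+q_t$
\STATE Sample $\eta_t$ on the coordinates $I_t=\{i:\sigma_i>s_{t+1}\}$ with density $\propto\exp(-\|\eta_t\|_{A_t}/\theta_t)$
\STATE Let $y_t$ equal $v_t+\eta_t$ on $I_t$ and $0$ elsewhere
\STATE Set $q_{t+1}(v)=q_t(v)+\frac12\|v-y_t\|^2_{A_{t+1}-A_t}$
\ENDFOR
\STATE Output the minimizer of $q_T$, namely $\hat v=A_T^{-1}\sum_{t<T}(A_{t+1}-A_t)y_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:loc}
Algorithm~\ref{alg:loc} is $\epsilon$-differentially private under replacement of one $f_j$ by another convex $\Sigma$-Lipschitz function. Let $F(v)=f(v)+\frac\mu2\|v\|^2$. For every integer $p\ge1$, with probability at least $1-e^{-p}$,
\[
F(\hat v)-\min F\le C\,\frac{\tr\Sigma\cdot(\min\{D,M\epsilon\}+p^2)}{\mu M^2\epsilon^2}.
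\]
\end{theorem}

Take $f_j=R_j$, $\Sigma=\Sigma_S$ and $\mu=\lambda$. At constant confidence, privacy then costs $O(\min\{d,M\epsilon\}/(\lambda M^2\epsilon^2))$. Smoothness of the loss is not needed for this.

\subsection{Performance limit of the regularized risk}

In high dimension this cost decays only as $M^{-1}$. The next result shows that this is unavoidable for the regularized risk, however smooth the loss is.

\begin{proposition}\label{prop:reg}
Let $\epsilon\le1$, $\min\{d,M\epsilon\}\ge72$ and $c,\lambda>0$. There is a loss satisfying our assumptions such that every $\epsilon$-differentially private algorithm, for some $P(x)$ and some ensemble, has
\[
R^\lambda(w_p)-\min R^\lambda\ge c_0\,\frac{\min\{d,M\epsilon\}}{\lambda M^2\epsilon^2}
\]
with probability at least $1/2$.
\end{proposition}

However, the left side of \eqref{eq:old} is $R(w_p)$, which does not charge for $\|w_p\|$. An algorithm that is free of $d$ and has the rate $M^{-2}$ must use this freedom.

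\subsection{Second attempt: localization in a random subspace}

Algorithm~\ref{alg:main} keeps $O(L)$ leading principal directions of the auxiliary data and compresses the others to $O(L+c/\lambda)$ random coordinates. Compression perturbs the predictions. By smoothness, the resulting increase in risk is a small multiple of $\lambda$ times the squared norm of the regularized minimizer, and we pay for it by lowering the regularization to $\lambda/4$. Keeping the leading directions exactly prevents $L$ from multiplying $c/\lambda$.

\begin{algorithm}[tb]\caption{DP Ensemble by Projected Localization}\label{alg:main}
Input: $h_1,\dots,h_M$; auxiliary samples $x_1,\dots,x_N$; $\epsilon,\lambda,\delta$\\
Output: $w_p$
\begin{algorithmic}
\STATE If $\mathcal E=1/\lambda$ in \eqref{eq:rate}, output $0$ and stop
\STATE Set $p=\lceil\log(10/\delta)\rceil$ and $k=\lceil512(p+c/\lambda)\rceil$
\STATE Sample $\Phi\in\mathbb R^{k\times d}$ with i.i.d.\ $\mathcal N(0,1/k)$ entries
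\IF{$d\le p+k$}
\STATE Set $W=I_d$
\ELSE
\STATE Let $U\in\mathbb R^{d\times p}$ hold $p$ leading orthonormal eigenvectors of $\Sigma_S$
\STATE Define $W$ by $Wx=(U^Tx,\ \Phi(I-UU^T)x)$
\ENDIF
\STATE Run Algorithm~\ref{alg:loc} with $f_j(v)=R_j(W^Tv)$, $\Sigma=W\Sigma_SW^T$, $\mu=\lambda/4$ and $\epsilon$ to get $\hat v$
\STATE Output $w_p=W^T\hat v$
\end{algorithmic}
\end{algorithm}

\subsection{Privacy and performance}

\begin{theorem}\label{thm:upper}
For all $\epsilon,\lambda>0$, Algorithm~\ref{alg:main} is $\epsilon$-differentially private. For every $P(x)$ and every ensemble, with probability at least $1-\delta$ over the auxiliary samples and the algorithm,
\[
R(w_p)\le R(w_0)+\frac\lambda2\|w_0\|^2+C\,\mathcal E\qquad\text{for all }w_0\in\mathbb R^d.
\]
\end{theorem}

Every term of $\mathcal E$ is necessary, even for algorithms with unlimited computation and outputs of unlimited norm.

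\begin{theorem}\label{thm:lower}
Let $d,M,N\ge1$, $c,\lambda>0$ and $0<\epsilon\le1$. There is a loss satisfying our assumptions with the following property. For every $\epsilon$-differentially private algorithm there are $P(x)$, an ensemble and $w_0$ such that, with probability greater than $\delta$,
\[
R(w_p)\ge R(w_0)+\frac\lambda2\|w_0\|^2+c_0\,\mathcal E.
\]
If $\lambda\le1/2304$ and $\min\{d,M\epsilon\}\ge1/\lambda$, the same statement holds for the logistic loss with $1/(\lambda M\epsilon)^2$ in place of $\mathcal E$.
\end{theorem}

So at constant confidence, the privacy term of \eqref{eq:old} with $d^2\log^2(2d/\delta)$ deleted is the true cost of privacy for high-dimensional logistic regression.

These statements have limits. As in \eqref{eq:old}, the risk is measured against the soft labels of the ensemble, not the true labels. The lower bounds are worst-case over ensembles, and the first one uses a smoothed hinge loss whose margin depends on the parameters. The constants in our proofs are large, and we have not tried to optimize them.

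\subsection{Extensions}\label{sec:ext}

Tuning $\lambda$ gives the optimal rate against all reference hypotheses of bounded norm.

\begin{corollary}\label{cor:ball}
For $B>0$ let
\[
\kappa=\min\left\{1,\ \sqrt{\frac LN}+\frac L{M\epsilon}+\min\Big\{\frac{\sqrt d}{M\epsilon},\ \frac{(cB)^{1/3}}{(M\epsilon)^{2/3}},\ \frac1{\sqrt{M\epsilon}}\Big\}\right\}.
\]
Some $\epsilon$-differentially private algorithm has $R(w_p)-\min_{\|w\|\le B}R(w)\le CB\kappa$ with probability at least $1-\delta$. If $\epsilon\le1$, there is a loss satisfying our assumptions for which every such algorithm, on some instance, has excess risk at least $c_0B\kappa$ with probability greater than $\delta$.
\end{corollary}

Algorithm~\ref{alg:main} uses the spectrum of the auxiliary data openly. The dimension-free rate survives when those data are sensitive too, given a number of samples that does not depend on $d$.

\begin{theorem}\label{thm:aux}
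Let $p=\lceil\log(10/\delta)\rceil$, $k=\lceil512p(1+c/\lambda)\rceil$ and $\Lambda=p+\log N$. Suppose that $M\epsilon\ge3$, that $M$ divides $N$, and that $N\ge Mk\Lambda^2+33k^3\Lambda/\epsilon$. There is an algorithm that is $\epsilon$-differentially private under simultaneous replacement of one party and one auxiliary sample, such that with probability at least $1-\delta$, for all $w_0$,
\[
R(w_p)\le R(w_0)+\frac\lambda2\|w_0\|^2+C\Big(\frac L{\lambda N}+\frac{cL+\lambda L^2}{\lambda^2M^2\epsilon^2}\Big).
\]
\end{theorem}

The algorithm and its proof are in Appendix~\ref{app:aux}. We do not claim that the condition on $N$ is optimal.

\section{Related work}\label{sec:related}

Private aggregation of local classifiers was studied by \citet{PRR10}, who averaged parameters. The model and the weighted risk used here are due to \citet{HCB16}. PATE \citep{PAEGT17} and its analyses \citep{BTT18,LZCW21} also transfer an ensemble's knowledge through unlabeled data. They release individual labels and study classification error, typically under approximate privacy, so their guarantees are of a different kind from \eqref{eq:old}.

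By \eqref{eq:party}, any private convex optimizer can be applied with one party as one record. Under pure privacy the generic cost is $d^2/(\lambda M^2\epsilon^2)$ up to logarithms, and this is optimal for unstructured losses \citep{BST14}; see \citet{Lowy26} for recent high-probability results. For linear models on $n$ labeled records, \citet{JT14}, \citet{SSTT21} and \citet{ABGMU22} obtained dimension-independent bounds under approximate privacy. The last of these is the closest to our second step, since it combines random projection with smoothness to reach the rate $(n\epsilon)^{-2/3}$. With public unlabeled data and Lipschitz losses, \citet{UMBGA24} obtained $(n\epsilon)^{-1/2}$ under approximate privacy and $(n\epsilon)^{-1/3}$ under pure privacy, up to logarithms. Our setting differs from theirs in that a party labels \emph{every} auxiliary point, which is what yields \eqref{eq:lip}.

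Several of our tools are borrowed. Localization by output perturbation comes from \citet{BST14} and \citet{FKT20}, and \citet{Lowy26} uses geometric privacy budgets in it to avoid extra factors. Accumulating proximal terms of doubling strength is the recursive regularization of \citet{AZ18}. Norm-shaped noise, recursion over eigenspaces and packing lower bounds were developed for linear queries by \citet{HT10}. Random projection appears in private risk minimization in \citet{KJ16}, and in pure private query release and estimation in \citet{Nik23} and \citet{CSS26}. Treating a leading eigenspace exactly and sketching the rest is familiar from trace estimation \citep{MMMW21}. Hard instances supported on basis vectors are used by \citet{SSTT21} and \citet{ABGMU22}. To our knowledge, the spectral form of localization with its trace bound (Theorem~\ref{thm:loc}) and the resulting characterization of the multiparty risk are new.

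\section{Comparison of rates}\label{sec:compare}

We report no experiments. The table compares the cost of privacy in the setting of Corollary~\ref{cor:ball}, with $B$, $c$ and $\delta$ constant. Logarithms are omitted except in the last row, which has none. Rows two to four are the rates that result from applying the cited methods to \eqref{eq:party}. They are given for orientation and are not used in any proof.

\begin{center}
\begin{tabular}{lll}
\hline
Method & Privacy & Excess risk\\\hline
Weighted ERM \citep{HCB16} & pure & $(d/(M\epsilon))^{2/3}$\\
Generic optimizer \citep{BST14} & pure & $d/(M\epsilon)$\\
Projection \citep{ABGMU22}, then generic optimizer & pure & $(M\epsilon)^{-1/2}$\\
Gaussian output perturbation \citep{ABGMU22} & approximate & $(M\epsilon)^{-2/3}$\\
Algorithm~\ref{alg:main}, with matching lower bound & pure & $\min\{\sqrt d/(M\epsilon),(M\epsilon)^{-2/3}\}$\\\hline
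\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conclusion}

We have determined, up to a universal constant, the risk of turning an ensemble into a linear classifier under pure differential privacy. Two facts account for the gain: one party moves the gradient only within an ellipsoid of bounded trace, and a smooth loss tolerates projection to about $c/\lambda$ dimensions. The optimal number of auxiliary samples when they too must be protected remains open.

\appendix

\section{Proofs}

We write $n=M\epsilon$, and $[Z]_q=(E|Z|^q)^{1/q}$ for a random variable $Z$. We use the following standard facts.

\begin{itemize}
\item[(F1)] If $G\sim\Gamma(a,1)$ and $q\ge1$ is an integer, then $EG^q=a(a+1)\cdots(a+q-1)$. Hence $[G]_q\le a+q/2$ by the AM--GM inequality.
\item[(F2)] A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $b\sqrt{2p}$ with probability at most $e^{-p}$. A $k\times m$ standard Gaussian matrix has expected operator norm at most $\sqrt k+\sqrt m$ \citep{DS01}.
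\item[(F3)] If $k\chi$ is chi-squared with $k$ degrees of freedom, then $|\chi-1|\le2\sqrt{p/k}+2p/k$ with probability at least $1-2e^{-p}$ \citep{LM00}.
\item[(F4)] Let $\zeta_i$ be independent uniform signs and $q\ge2$. Symmetrizing an empirical process with independent summands costs a factor $2$ in $[\,\cdot\,]_q$. For $1$-Lipschitz $\varphi_i$ with $\varphi_i(0)=0$ and a bounded set of vectors $t$, contraction gives $[\sup_t|\sum_i\zeta_i\varphi_i(t_i)|]_q\le2[\sup_t|\sum_i\zeta_it_i|]_q$ \citep[Theorem~4.12]{LT91}. The Kahane--Khintchine inequality gives $[\|\sum_i\zeta_ix_i\|]_q\le(q\sum_i\|x_i\|^2)^{1/2}$ for fixed Euclidean vectors $x_i$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:loc}}

\begin{proof}
If $\tau=0$, then $f$ is constant and $0$ minimizes $F$. Assume $\tau>0$. The definitions give
\[
A_0=\mu I,\qquad\Sigma\preceq\frac{s_t}\mu A_t,\qquad0\preceq A_{t+1}-A_t\preceq A_t.
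\]
The matrix $A_{t+1}-A_t$ is diagonal and vanishes outside $I_t$, and $q_t$ has Hessian $A_t$. Summing three geometric series,
\begin{equation}\label{eq:omega}
\sum_{t\ge0}\omega_t\le\frac3{1-2^{-1/3}}<15.
\end{equation}

\emph{Privacy.} Condition on $y_0,\dots,y_{t-1}$, which determine $q_t$. By Lemma~\ref{lem:sens}, $v_t$ has sensitivity at most $2\sqrt{s_t/\mu}/M$ in $\|\cdot\|_{A_t}$. Since $A_t$ is diagonal, so does its restriction to $I_t$. By \eqref{eq:noise}, releasing $y_t$ is $\epsilon_t$-differentially private. By \eqref{eq:omega}, $\sum_t\epsilon_t\le\epsilon$. The output depends only on the $y_t$ and public quantities.

\emph{Accuracy.} Put $F_t=f+q_t$, so that $F=F_0\le F_T$. Evaluating $F_{t+1}$ at $v_t$,
\[
\min F_{t+1}\le\min F_t+\tfrac12\|\eta_t\|^2_{A_{t+1}-A_t}\le\min F_t+\tfrac12\|\eta_t\|^2_{A_t}.
\]
The point $\hat v$ minimizes $q_T$, and $f$ is $\Sigma$-Lipschitz. So for every $v$,
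\[
F_T(\hat v)-F_T(v)\le\sqrt{s_T/\mu}\,\|v-\hat v\|_{A_T}-\tfrac12\|v-\hat v\|_{A_T}^2\le\frac{s_T}{2\mu}\le\frac{\tau r}{2\mu n^2}.
\]
Together these give
\begin{equation}\label{eq:tele}
F(\hat v)-\min F\le\frac{\tau r}{2\mu n^2}+Z,\qquad Z=\frac12\sum_{t<T}\|\eta_t\|_{A_t}^2.
\end{equation}

Let $k_t=|I_t|$. Since $\sum_i\sigma_i=\tau$, we have $k_t<2^{t+1}$. We also have $k_t\le2r$ for $t<T$. This is clear if $r=D$, and if $r=n$ it follows from $2^{t+1}\le2^T<2n$. Hence
\[
2^{-t}k_t^2\le4r\min\{2^t/r,\ r/2^t\}\le4r\omega_t^3,\qquad 2^{-t}\le\omega_t^3.
\]
The variable $\|\eta_t\|_{A_t}/\theta_t$ has law $\Gamma(k_t,1)$, and is $0$ when $k_t=0$. Minkowski's inequality and (F1) with $q=2p$ give
\[
[Z]_p\le\sum_{t<T}\frac{\theta_t^2}2(k_t+p)^2
\le\frac{450\,\tau}{\mu n^2}\sum_{t<T}\frac{2^{-t}(2k_t^2+2p^2)}{\omega_t^2}
\le\frac{450\,\tau\,(8r+2p^2)}{\mu n^2}\sum_{t<T}\omega_t.
\]
By Markov's inequality, $Z\le e[Z]_p$ with probability at least $1-e^{-p}$. The theorem follows from \eqref{eq:omega} and \eqref{eq:tele}.
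\end{proof}

\subsection{Lemma~\ref{lem:sketch}}

\begin{lemma}\label{lem:sketch}
Fix $x_1,\dots,x_N\in\mathcal X$ and any labels $\alpha_i\in[0,1]$. Let $U$ be a fixed matrix with orthonormal columns, possibly none. Put $Q=I-UU^T$, $K=Q\Sigma_SQ$ and $\beta=\max\{1,p\|K\|\}$. Let $\Phi\in\mathbb R^{k\times d}$ have i.i.d.\ $\mathcal N(0,1/k)$ entries, where $k\ge512\max\{p,\beta c/\lambda\}$, and let $Wx=(U^Tx,\Phi Qx)$. With probability at least $1-4e^{-p}$, we have $\tr(W\Sigma_SW^T)\le3$ and
\begin{equation}\label{eq:sketch}
\min_v\Big\{R_S(W^Tv)+\frac\lambda8\|v\|^2\Big\}\le\min_w\Big\{R_S(w)+\frac\lambda4\|w\|^2\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Note that $\|K\|\le\tr K\le1$. The trace in question is at most $1+\|\Phi K^{1/2}\|_F^2$. The variable $\|\Phi K^{1/2}\|_F$ has mean at most $1$ and is a $k^{-1/2}$-Lipschitz function of $\sqrt k\,\Phi$. By (F2) it is at most $17/16$ except with probability $e^{-p}$. This proves the trace bound.

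Let $w_s$ attain the right side of \eqref{eq:sketch}, so that $\nabla R_S(w_s)=-\frac\lambda2w_s$. We test the left side at $v=Ww_s$. Put $u=Qw_s$. If $u=0$, then $W^Tv=w_s$ and $\|v\|=\|w_s\|$, which suffices. Otherwise let $\bar u=u/\|u\|$ and $\chi=\|\Phi\bar u\|^2$. Then $W^Tv=w_s+\Delta$ with $\Delta=Q(\Phi^T\Phi u-u)$, and
\[
w_s^T\Delta=(\chi-1)\|u\|^2,\qquad\|v\|^2=\|w_s\|^2+(\chi-1)\|u\|^2.
\]
The vector $\Phi\bar u$ is independent of $\Phi(I-\bar u\bar u^T)$. Therefore
\[
\Phi^T\Phi\bar u=\chi\bar u+\sqrt{\chi/k}\;g,\qquad g\sim\mathcal N(0,I-\bar u\bar u^T).
\]
By (F3) and (F2), except with probability $3e^{-p}$,
\[
|\chi-1|\le2.1\sqrt{p/k}\le\tfrac18,\qquad\|g\|_K\le1+\sqrt{2p\|K\|}\le(1+\sqrt2)\sqrt\beta.
\]
On this event,
\[
\|\Delta\|_{\Sigma_S}=\|u\|\,\big\|(\chi-1)\bar u+\sqrt{\chi/k}\,g\big\|_K
\le\Big(2.1+\sqrt{9/8}\,(1+\sqrt2)\Big)\sqrt{\frac\beta k}\,\|u\|\le5\sqrt{\frac\beta k}\,\|w_s\|.
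\]
Hence $\frac c2\|\Delta\|^2_{\Sigma_S}\le\frac\lambda{32}\|w_s\|^2$. Each $l^{\alpha_i}$ has a $c$-Lipschitz derivative, so
\begin{align*}
R_S(W^Tv)+\frac\lambda8\|v\|^2
&\le R_S(w_s)-\frac\lambda2w_s^T\Delta+\frac c2\|\Delta\|_{\Sigma_S}^2+\frac\lambda8\|v\|^2\\
&\le R_S(w_s)+\Big(\frac1{16}+\frac1{32}+\frac9{64}\Big)\lambda\|w_s\|^2
\le R_S(w_s)+\frac\lambda4\|w_s\|^2.\qedhere
\end{align*}
\end{proof}

\subsection{Lemma~\ref{lem:dev}}

The output $w_p$ can have a large norm, so we measure its complexity by its coefficients in the features $(x,\Phi x)$. The peeling argument below is standard; see \citet{SSS08}.

\begin{lemma}\label{lem:dev}
Let $a_1,\dots,a_N:\mathcal X\to[0,1]$ be fixed functions whose average is $\alpha$, and form $R_S$ with the labels $\alpha_i=a_i(x_i)$. Let $\Phi\in\mathbb R^{k\times d}$ have i.i.d.\ $\mathcal N(0,1/k)$ entries independent of the samples. Let $1\le p\le k$ be an integer and $\rho>0$. With probability at least $1-e^{-p}$, for all $u\in\mathbb R^d$ and $b\in\mathbb R^k$,
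\[
\big|(R-R_S)(u+\Phi^Tb)\big|\le\rho\,(\|u\|^2+\|b\|^2)+\frac{3000\,p}{\rho N}.
\]
\end{lemma}

\begin{proof}
Let $Z_r$ be the supremum of the left side over $\|(u,b)\|\le r$. We have $ER_S(w)=R(w)$ for each $w$. The functions $t\mapsto l^{\alpha_i}(t)-l(0)$ are $1$-Lipschitz and vanish at $0$. Symmetrization and contraction (F4), applied conditionally on $\Phi$, give
\[
[Z_r]_{2p}\le4r\,\big[\|(Y,\Phi Y)\|\big]_{2p},\qquad Y=\frac1N\sum_i\zeta_ix_i.
\]
By rotation invariance, $\|(Y,\Phi Y)\|^2$ has the law of $\|Y\|^2(1+\chi)$, where $\chi$ is as in (F3) and independent of $Y$. By (F4), $[\|Y\|^2]_p\le2p/N$. By (F1), $[1+\chi]_p\le2+p/k\le3$. Thus $[Z_r]_{2p}\le r\xi$ with $\xi=10\sqrt{p/N}$.

Put $r_j=2^j\cdot4e\xi/\rho$ for $j\ge0$. By Markov's inequality,
\[
Z_{r_j}\le e2^jr_j\xi=\rho r_j^2/4\qquad\text{for all }j\ge0,
\]
except with probability $\sum_j(e2^j)^{-2p}\le e^{-p}$. If $\|(u,b)\|\le r_0$, the deviation is then at most $\rho r_0^2/4=400e^2p/(\rho N)\le3000p/(\rho N)$. If $r_{j-1}<\|(u,b)\|\le r_j$ for some $j\ge1$, it is at most $\rho r_{j-1}^2\le\rho\|(u,b)\|^2$.
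\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
If $\mathcal E=1/\lambda$, the output $0$ is private, and $R(0)\le R(w_0)+\|w_0\|\le R^\lambda(w_0)+\frac1{2\lambda}$. Otherwise $n>L>1$, so Algorithm~\ref{alg:loc} may be called.

\emph{Privacy.} The matrices $W$ and $\Sigma=W\Sigma_SW^T$ do not depend on the ensemble. By \eqref{eq:lip}, each $f_j$ is convex and $\Sigma$-Lipschitz, for every $W$ and every $h_j$. Theorem~\ref{thm:loc} applies for each fixed $W$, and $w_p$ is obtained by post-processing.

\emph{Accuracy.} Since $L\ge\log64$, we have $p\le2L$. The dimension $D$ passed to Algorithm~\ref{alg:loc} is $\min\{d,p+k\}$, so $\min\{D,n\}\le512d_*+514p$.

Suppose first that $d>p+k$. The $(p+1)$-st eigenvalue of $\Sigma_S$ is at most $1/p$, so Lemma~\ref{lem:sketch} applies conditionally on the samples with $\beta=1$. The following four events hold together with probability at least $1-7e^{-p}\ge1-\delta$:
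\begin{enumerate}\setlength{\itemsep}{0pt}
\item the conclusions of Lemma~\ref{lem:sketch};
\item $\|\Phi U\|\le1+\sqrt{p/k}+\sqrt{2p/k}\le2$, by (F2) conditionally on the samples;
\item the conclusion of Lemma~\ref{lem:dev} with $a_i=\alpha$ and $\rho=\lambda/48$;
\item the conclusion of Theorem~\ref{thm:loc}, applied conditionally on the samples and $\Phi$.
\end{enumerate}
Write $\hat v=(a,b)\in\mathbb R^p\times\mathbb R^k$. Then $w_p=u+\Phi^Tb$ with $u=U(a-(\Phi U)^Tb)$. By event 2,
\[
\|u\|^2+\|b\|^2\le(\|a\|+2\|b\|)^2+\|b\|^2\le6\|\hat v\|^2.
\]
For every $w_0$ we now obtain
\begin{align}
R(w_p)&\le R_S(W^T\hat v)+\frac\lambda8\|\hat v\|^2+\frac{CL}{\lambda N}\nonumber\\
&\le\min_v\Big\{R_S(W^Tv)+\frac\lambda8\|v\|^2\Big\}+\frac{C(d_*+L^2)}{\lambda n^2}+\frac{CL}{\lambda N}\nonumber\\
&\le R_S(w_0)+\frac\lambda4\|w_0\|^2+C\mathcal E\nonumber\\
&\le R(w_0)+\Big(\frac14+\frac1{48}\Big)\lambda\|w_0\|^2+C\mathcal E.\label{eq:chain}
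\end{align}
The four lines use, in order, event 3; event 4 with the trace bound; inequality \eqref{eq:sketch}; and event 3 at $(w_0,0)$.

If $d\le p+k$, then $W=I$, and the trace bound and \eqref{eq:sketch} are immediate. The same chain holds with $(u,b)=(\hat v,0)$.
\end{proof}

\subsection{Lemma~\ref{lem:hard}}

An \emph{instance} is a distribution $P(x)$ together with an ensemble. For $1\le k\le d$ and $0<\gamma\le1$, a \emph{$(k,\gamma)$-family} consists of one instance for each $s\in\{-1,1\}^k$ such that, for every loss,
\begin{equation}\label{eq:family}
R(w)=l(0)+\frac1k\sum_{i=1}^k\phi(s_iw_i),\qquad\phi(t)=\frac{1+\gamma}2l(t)+\frac{1-\gamma}2l(-t)-l(0).
\end{equation}
An output $w$ \emph{fails} on $s$ if $s_iw_i\le0$ for at least $k/3$ indices $i\le k$. We identify $s$ with the vector $(s,0)\in\mathbb R^d$.

\begin{lemma}\label{lem:hard}
Let $\epsilon\le1$. There are $(k,\gamma)$-families with
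\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] $k=1$ and $\gamma^2=\frac18\min\{1,L/N\}$;
\item[(b)] $k=1$ and $\gamma\ge\frac16\min\{1,L/n\}$;
\item[(c)] any given integer $72\le k\le\min\{d,n\}$, and $\frac k{108n}\le\gamma\le\frac k{36n}$,
\end{itemize}
such that every $\epsilon$-differentially private algorithm fails on some member of each family with probability greater than $\delta$. In (c) this probability is at least $1-e^{-2}$.
\end{lemma}

\begin{proof}
(a) Let every classifier be constantly $1$, and let $x=\pm e_1$ with probabilities $(1\pm s\gamma)/2$. The Kullback--Leibler divergence between the two laws of $x$ is $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$, as $\gamma\le1/2$. By the Bretagnolle--Huber inequality \citep[Lemma~2.6]{Tsy09}, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, and here $\mathrm{KL}\le3N\gamma^2$. One of the failure probabilities is therefore at least $\frac14e^{-3L/8}>\delta$.

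For (b) and (c), note that for every $y\ge2$ there is an integer $j\equiv M\pmod2$ with
\[
\tfrac13\min\{M,y\}\le j\le\min\{M,y\}.
\]
Indeed, take the largest $j\le\min\{M,y\}$ of that parity. Then $j\ge1$, and either $j=M$ or $y<j+2\le3j$.

Let $x$ be uniform on $e_1,\dots,e_k$. Let the first $j$ classifiers send $e_i$ to $s_i$ for $i\le k$, and all other points to $1$. Let half of the remaining classifiers be constantly $1$ and half constantly $-1$. Then $\alpha(e_i)=(1+\gamma s_i)/2$ with $\gamma=j/M$, which gives \eqref{eq:family}. The law of the auxiliary samples does not depend on $s$, and any two of the ensembles differ in at most $j$ parties. So the output laws satisfy $P_s\le e^{j\epsilon}P_{s'}$ for all $s,s'$.

(b) Take $y=L/(2\epsilon)\ge2$. If both failure probabilities were at most $\delta$, then
\[
1\le P_{1}(w_1\le0)+e^{L/2}P_{-1}(w_1\ge0)\le\delta+\sqrt\delta<1.
\]

(c) Take $y=k/(36\epsilon)$, which lies in $[2,M]$. Let $G_s$ be the set of outputs that do not fail on $s$. By Hoeffding's inequality, any fixed $w$ belongs to at most a fraction $e^{-k/18}$ of the sets $G_s$. Fixing one $s'$,
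\[
2^{-k}\sum_sP_s(G_s)\le e^{k/36}\,2^{-k}\sum_sP_{s'}(G_s)\le e^{-k/36}\le e^{-2}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:reg}}

For $b>0$ define
\[
l_b(t)=-t+H(t),\qquad H(t)=\int_0^{\max\{t-b,0\}}\min\{1,cz\}\,dz.
\]
Up to an additive constant this is a smoothed hinge loss. It is convex, its derivative lies in $[-1,0]$ and is $c$-Lipschitz, and $l_b(0)=0$. In \eqref{eq:family} it gives $\phi(t)=-\gamma t+\frac{1+\gamma}2H(t)+\frac{1-\gamma}2H(-t)$. Hence
\begin{equation}\label{eq:phi}
\phi(t)\ge-\gamma t,\qquad\phi(b)=-\gamma b,\qquad\phi(t)\ge-\gamma b-\gamma^2/c.
\end{equation}
For the last inequality, the convex function $-\gamma t+\frac{1+\gamma}2H(t)$ is stationary where $c(t-b)=2\gamma/(1+\gamma)\le1$, and its value there is $-\gamma b-\gamma^2/(c(1+\gamma))$.

We have $R(bs)=-\gamma b$. Suppose $w$ fails on $s$. If $k=1$, then $R(w)\ge0$. If $\gamma\le cb/8$, then $R(w)\ge-\frac23\cdot\frac98\gamma b$, because the terms with $s_iw_i\le0$ are nonnegative. Therefore
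\begin{equation}\label{eq:gap}
R(w)-R(bs)\ge\frac{\gamma b}4\qquad\text{if $w$ fails, and either $k=1$ or $\gamma\le cb/8$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $b=\gamma/(4\lambda k)$ and $w_0=bs$, so that $\frac\lambda2\|w_0\|^2=\gamma b/8$. The condition $\gamma\le cb/8$ becomes $k\le c/(32\lambda)$. If this holds or $k=1$, then by \eqref{eq:gap} every failing output has
\[
R(w)-R^\lambda(w_0)\ge\frac{\gamma^2}{32\lambda k}.
\]
Families (a) and (b) of Lemma~\ref{lem:hard} give the lower bounds $\frac{c_0}\lambda\min\{1,L/N\}$ and $\frac{c_0}\lambda\min\{1,L^2/n^2\}$.

Let $k=\lfloor\min\{d,c/(32\lambda),n\}\rfloor$. If $k\ge72$, then $k\ge d_*/64$, and family (c) gives $c_0d_*/(\lambda n^2)$. If $k<72$, then $d_*<2304\le144L^2$, and family (b) already gives $\frac{c_0}\lambda\min\{1,d_*/n^2\}$. The largest of $\min\{1,L/N\}$, $\min\{1,L^2/n^2\}$ and $\min\{1,d_*/n^2\}$ is at least $\lambda\mathcal E/3$. Choosing the corresponding family and loss proves the first claim.

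For the logistic loss, $\phi(t)=\log\cosh(t/2)-\gamma t/2$. Use family (c) with $k=\lfloor1/(32\lambda)\rfloor$. Then $72\le k\le\min\{d,n\}$ and $\gamma\le1/36$. We have $\phi(t)\ge0$ for $t\le0$, $\phi(2\gamma)\le-\gamma^2/2$, and
\[
\min\phi=-\frac{(1+\gamma)\log(1+\gamma)+(1-\gamma)\log(1-\gamma)}2=-\sum_{m\ge1}\frac{\gamma^{2m}}{2m(2m-1)}\ge-\frac9{16}\gamma^2.
\]
Take $w_0=2\gamma s$, for which $\frac\lambda2\|w_0\|^2\le\gamma^2/16$. A failing output satisfies
\[
R(w)-R^\lambda(w_0)\ge\Big(-\frac38+\frac12-\frac1{16}\Big)\gamma^2=\frac{\gamma^2}{16}\ge\frac{c_0}{\lambda^2n^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
Use family (c) with $k=\lfloor\min\{d,n\}\rfloor$, and the loss $l_b$ with $b=\gamma/(\lambda k)$. By \eqref{eq:phi},
\[
R^\lambda(w)\ge\sum_{i\le k}\Big(\frac\lambda2w_i^2-\frac\gamma ks_iw_i\Big)=R^\lambda(bs)+\frac\lambda2\sum_{i\le k}(s_iw_i-b)^2.
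\]
For a failing output the last term is at least $\lambda kb^2/6=\gamma^2/(6\lambda k)\ge c_0k/(\lambda n^2)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ball}}

\begin{proof}
If $\kappa=1$, output $0$, whose excess risk is at most $B$. Otherwise run Algorithm~\ref{alg:main} with $\lambda=\kappa/B$. We have $L/N+L^2/n^2\le\kappa^2$. We also have $d_*/n^2\le\kappa^2$. This is immediate if the inner minimum in $\kappa$ is its first or third entry. If it is the second, then $c/(\lambda n^2)=cB/(\kappa n^2)\le\kappa^2$. So $\mathcal E\le2B\kappa$ and $\lambda B^2/2=B\kappa/2$, and Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound use $l_b$ with $b=B/\sqrt k$, so that $\|bs\|=B$. By \eqref{eq:gap}, families (a) and (b) give $c_0B\min\{1,\sqrt{L/N}\}$ and $c_0B\min\{1,L/n\}$. Let $m=\min\{d,(cBn)^{2/3},n\}$, so that the inner minimum in $\kappa$ is $\sqrt m/n$.

If $m<72$, then $\sqrt m/n\le3L/n$, and family (b) covers this term. Otherwise use family (c) with $k=\lfloor m\rfloor$. Since $k^{3/2}\le cBn$, we have $\gamma\le k/(36n)\le cb/8$. Then \eqref{eq:gap} gives an excess risk of at least $B\sqrt k/(432n)$. The largest of the three bounds is at least $c_0B\kappa$.
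\end{proof}

\section{Differentially private auxiliary data}\label{app:aux}

We prove Theorem~\ref{thm:aux}, with $p,k,\Lambda$ as defined there. Three changes are needed. The projection no longer depends on the data, the ellipsoid is estimated privately, and each party labels its own batch of auxiliary samples.

\subsection{Algorithm}

\begin{enumerate}
\item Sample $\Phi\in\mathbb R^{k\times d}$ with i.i.d.\ $\mathcal N(0,1/k)$ entries. Let $z_i=\Phi x_i$ if $\|\Phi x_i\|^2\le\Lambda$, and $z_i=0$ otherwise. Put $V=\frac1N\sum_iz_iz_i^T$.
\item Sample a symmetric $k\times k$ matrix $\Xi$ with density $\propto\exp(-N\epsilon\|\Xi\|_F/(6\Lambda))$. Let $\Sigma$ be the positive semidefinite part of $8(V+\Xi+2I/k)$.
\item Split the indices into fixed batches $S_1,\dots,S_M$ of size $m=N/M$, and let $V_j=\frac1m\sum_{i\in S_j}z_iz_i^T$. If $V_j\preceq\Sigma$, set $f_j(v)=\frac1m\sum_{i\in S_j}l(h_j(x_i)v^Tz_i)$. Otherwise set $f_j=0$.
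\item Run Algorithm~\ref{alg:loc} with these $f_j$ and $\Sigma$, with $\mu=\lambda/4$ and privacy parameter $\epsilon/3$. Output $w_p=\Phi^T\hat v$.
\end{enumerate}

\subsection{Privacy}

Fix $\Phi$. One auxiliary sample changes $V$ by at most $2\Lambda/N$ in Frobenius norm, so releasing $\Sigma$ is $\epsilon/3$-differentially private. Given $\Sigma$, every $f_j$ is convex and $\Sigma$-Lipschitz on every input, by the argument of \eqref{eq:lip}. Replacing one party and one auxiliary sample changes at most two of the $f_j$. Step 4 is therefore $2\epsilon/3$-differentially private, and composition gives $\epsilon$.

\subsection{Performance}

For $i\in S_j$ put $a_i(x)=I[h_j(x)=1]$. These functions have average $\alpha$. Let $R_S$ be the empirical risk with labels $a_i(x_i)$. We use the following events.

\begin{enumerate}
\item Lemma~\ref{lem:sketch} applies with $U$ empty, $W=\Phi$ and $\beta\le p$. Except with probability $4e^{-p}$, inequality \eqref{eq:sketch} holds and $\tr V\le3$.
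\item By (F2), except with probability $Ne^{-\Lambda}=e^{-p}$, every $i$ has $\|\Phi x_i\|\le1+\sqrt{2\Lambda/k}\le\sqrt\Lambda$. Then $z_i=\Phi x_i$ for all $i$.
\item The variable $N\epsilon\|\Xi\|_F/(6\Lambda)$ has law $\Gamma(k(k+1)/2,1)$. By (F1) and Markov's inequality, it is at most $2ek^2$ except with probability $e^{-p}$. Then $\|\Xi\|\le33\Lambda k^2/(N\epsilon)\le1/k$.
\item Let $J=V+I/k$. Except with probability $e^{-p}$, we have $V_j\preceq8J$ for every $j$, as shown next.
\end{enumerate}

For event 4 we use the matrix Chernoff bound for sampling without replacement \citep[Theorem~2.2]{Tropp11}, in the following form. Let $Y_1,\dots,Y_m$ be drawn without replacement from a finite family of positive semidefinite $k\times k$ matrices of norm at most $b$, whose average is $\preceq I$. Then
\[
P\Big(\Big\|\sum_iY_i\Big\|\ge8m\Big)\le k\,(e/8)^{8m/b}\le ke^{-m/b}.
\]
Conditionally on $\Phi$ and the unordered auxiliary samples, each batch is a uniformly random subset of size $m$. Apply the bound to the matrices $J^{-1/2}z_iz_i^TJ^{-1/2}$, with $b=k\Lambda$. Since $m\ge k\Lambda^2$ and $Mk\le N$, a union bound over the batches gives a failure probability of at most $Mke^{-\Lambda}\le e^{-p}$.

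On these four events,
\[
V_j\preceq8J\preceq\Sigma\preceq8(V+3I/k)\qquad\text{for all }j.
\]
Thus no batch is discarded, $\frac1M\sum_jf_j(v)=R_S(\Phi^Tv)$, and $\tr\Sigma\le48$. Add the events of Theorem~\ref{thm:loc} and of Lemma~\ref{lem:dev} with $\rho=\lambda/48$. The total failure probability is at most $9e^{-p}\le\delta$. The chain \eqref{eq:chain}, with $(u,b)=(0,\hat v)$ and with $k$ in place of $d_*$, gives
\[
R(w_p)\le R^\lambda(w_0)+\frac C\lambda\Big(\frac LN+\frac{k+L^2}{M^2\epsilon^2}\Big)\qquad\text{for all }w_0.
\]
Since $k\le CL(1+c/\lambda)$, Theorem~\ref{thm:aux} follows. \qed

\end{document}
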